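# Undecidable entropic uncertainty relations with quantum memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duality of conditional Rényi entropies yields uncertainty relations that bound the total uncertainty of two observers in terms of the overlap of two measurements. We ask for the best constant for a given pair of finite-dimensional POVMs, allowing memories of arbitrary finite dimension. We consider the sum $H_\alpha^\uparrow(X|B)+\widetilde H_{1/\alpha}^\downarrow(Z|C)$ of Tomamichel, Berta and Hayashi, and the sum $H_\alpha^\downarrow(X|B)+H_{2-\alpha}^\downarrow(Z|C)$. For every fixed rational $\alpha\in(0,1)\cup(1,2)$, both optimal constants are uncomputable, and there is no computable bound on the memory needed to approach them. For the von Neumann entropy we prove a stronger statement when part of each outcome is announced: for the two BB84 measurements on many qubits, followed by classical post-processing, no algorithm distinguishes zero uncertainty from any prescribed amount. The von Neumann relation without announcements remains open.

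## I. Introduction

Let Alice, Bob and Charlie share a state $\rho_{ABC}$. Alice applies one of two positive operator-valued measures (POVMs), $M=\{M_x\}$ or $N=\{N_z\}$, to $A$. Bob tries to predict the outcome $X$ of the first, and Charlie the outcome $Z$ of the second. An uncertainty relation with quantum memory is an inequality
$$
\mathbb H(X|B)+\mathbb H'(Z|C)\ \ge\ q\qquad\text{for all }\rho_{ABC},\tag{1}
$$
where $\mathbb H$ and $\mathbb H'$ are conditional entropies.

Such relations extend that of Maassen and Uffink [2]. They were first found for the von Neumann entropy [3, 4] and for the min- and max-entropies [5]. Coles *et al.* [6] derived them from duality and data processing. Tomamichel, Berta and Hayashi [1] discovered a duality between two different kinds of Rényi entropy, and obtained from it a third family of relations next to those of [6, 7].

In these results $q$ depends only on the overlap $\max_{x,z}\|\sqrt{M_x}\sqrt{N_z}\|$. This is rarely optimal for a given pair of measurements, and better constants have been sought in, e.g., [8, 9]; see [10] for a review. Without memory, the best constant is a finite-dimensional optimization problem that can be studied through matrix norms [11, 12]. With memory, it is
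$$
q(M,N):=\inf_{\rho_{ABC}}\big\{\mathbb H(X|B)+\mathbb H'(Z|C)\big\},\tag{2}
$$
where $B$ and $C$ have arbitrary finite dimension. Beigi and Gohari [13] raised the general question of whether such auxiliary quantum systems admit dimension bounds.

We show that (2) is uncomputable for two of the three families in [1], including the one introduced there, at every rational order $\alpha\in(0,1)\cup(1,2)$ (Theorem 8). For the remaining family and for the von Neumann entropy, we prove uncomputability when Alice announces part of her outcome (Theorem 4).

The source of hardness is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen [14]. It applies directly to extended nonlocal games [15], where a referee questions both players and compares their answers. In (1), however, only one player is tested at a time, and neither receives a question. We therefore let Charlie play one side of a game, encode the other side in the state of $A$, and use Bob's entropy to certify that the encoded player does not signal to Charlie. Duality is what turns Bob's entropy into such a certificate.

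Logarithms are natural, and negative powers are taken on the support. All systems are finite-dimensional, except in Corollary 10.

## II. Quantum Conditional Rényi Entropies

For positive semi-definite $\sigma$ and $\rho$, write
$$
Q_\alpha(\sigma\|\rho):=\operatorname{Tr}\sigma^\alpha\rho^{1-\alpha},\qquad
\widetilde Q_\alpha(\sigma\|\rho):=\operatorname{Tr}\big(\rho^{\frac{1-\alpha}{2\alpha}}\sigma\rho^{\frac{1-\alpha}{2\alpha}}\big)^\alpha ,
$$
with the usual support condition for $\alpha>1$. For a state $\sum_x|x\rangle\langle x|\otimes\omega_x$ on $XB$ with marginal $\rho_B=\sum_x\omega_x$, let
$$
H_\alpha^\downarrow(X|B):=\frac{\log\sum_xQ_\alpha(\omega_x\|\rho_B)}{1-\alpha},\qquad
H_\alpha^\uparrow(X|B):=\sup_{\sigma_B}\frac{\log\sum_xQ_\alpha(\omega_x\|\sigma_B)}{1-\alpha},
$$
where the supremum is over states. The entropies $\widetilde H_\alpha^\downarrow$ and $\widetilde H_\alpha^\uparrow$ are defined in the same way with $\widetilde Q_\alpha$.

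We use the following facts, all of which can be found in [1]. The four entropies are non-increasing in $\alpha$ and tend to the von Neumann entropy $H(X|B)$ as $\alpha\to1$. We have $H_\alpha^\downarrow\le H_\alpha^\uparrow$, and $Q_\alpha\le\widetilde Q_\alpha$ for $\alpha<1$. For $\alpha\in[0,2]$, a channel on $B$ cannot decrease $H_\alpha^\downarrow$. Moreover,
$$
H_\alpha^\uparrow(X|B)=\frac{\alpha}{1-\alpha}\log\operatorname{Tr}\Big(\sum_x\omega_x^\alpha\Big)^{1/\alpha}\tag{3}
$$
and
$$
H(X|B)\ \ge\ \widetilde H_2^\downarrow(X|B)\ \ge\ \widetilde H_\infty^\uparrow(X|B)=-\log p_{\rm guess}(X|B),\tag{4}
$$
where $p_{\rm guess}$ is the optimal guessing probability [16].

The three families of uncertainty relations in [1] concern the sums
$$
H_\alpha^\downarrow(X|B)+H_\beta^\downarrow(Z|C),\qquad \alpha+\beta=2,\tag{5}
$$
$$
\widetilde H_\alpha^\uparrow(X|B)+\widetilde H_\beta^\uparrow(Z|C),\qquad \tfrac1\alpha+\tfrac1\beta=2,\tag{6}
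$$
$$
H_\alpha^\uparrow(X|B)+\widetilde H_\beta^\downarrow(Z|C),\qquad \alpha\beta=1.\tag{7}
$$

Since the memories are unbounded, we need continuity estimates that do not involve their dimension.

**Lemma 1.** *Let $\rho$ be a state and $0\le\sigma,\sigma'\le\rho$. Then $\widetilde Q_\beta(\sigma\|\rho)\le1$ for all $\beta>0$, and this quantity is non-increasing in $\beta\ge1$. Furthermore,*
$$
|Q_\beta(\sigma\|\rho)-Q_\beta(\sigma'\|\rho)|\le\|\sigma-\sigma'\|_1^\beta\qquad(0<\beta<1),
$$
$$
|\widetilde Q_\beta(\sigma\|\rho)-\widetilde Q_\beta(\sigma'\|\rho)|\le\beta\,\|\sigma-\sigma'\|_1^{1/\beta}\qquad(\beta>1).
$$

*Proof.* The first claim holds because $Y\mapsto\operatorname{Tr}Y^\beta$ is monotone. The estimate for $\beta<1$ follows from Hölder's inequality and the bound $\|\sigma^\beta-\sigma'^\beta\|_{1/\beta}\le\|\sigma-\sigma'\|_1^\beta$ [17, Thm. X.1.3].

For the remaining claims, restrict to the support of $\rho$. The norms $\|Y\|_{p,\rho}:=\|\rho^{1/2p}Y\rho^{1/2p}\|_p$ form an interpolation scale [18], so
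$$
\|Y\|_{\beta,\rho}^\beta\le\|Y\|_{r,\rho}^r\,\|Y\|_\infty^{\beta-r}\qquad(1\le r\le\beta).\tag{8}
$$
Put $Y=\rho^{-1/2}\sigma\rho^{-1/2}$ and define $Y'$ likewise. Then $0\le Y,Y'\le1$ and $\widetilde Q_\beta(\sigma\|\rho)=\|Y\|_{\beta,\rho}^\beta$, so (8) gives monotonicity in $\beta$. Applying (8) to $Y-Y'$ with $r=1$ gives $\|Y-Y'\|_{\beta,\rho}\le\|\sigma-\sigma'\|_1^{1/\beta}$. Finally, $y\mapsto y^\beta$ is $\beta$-Lipschitz on $[0,1]$. ∎

## III. Games and Steering

A *projection game* consists of finite sets $S,T,U,V$, a rational distribution $\pi$ on $S\times T$, and functions $f_{st}:U\to V$. One player receives $s$ and answers $u$, the other receives $t$ and answers $v$, and they win if $v=f_{st}(u)$. We put $k:=|S|$ and always assume that $\pi(s)=1/k$ and $\pi(t)>0$.

Let $\mathrm{val}_d$ be the largest winning probability attainable with POVMs and a shared state on $\mathbb C^d\otimes\mathbb C^d$. We call the game *solvable* if there are projective measurements $\{P_u^s\}_u$ and $\{R_v^t\}_v$ on some $\mathbb C^d$ such that
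$$
\sum_{u:\,f_{st}(u)=v}P_u^s=R_v^t\qquad\text{whenever }\pi(s,t)>0.\tag{9}
$$

We use $\mathrm{MIP}^*=\mathrm{RE}$ in the following form, which is derived from [14] and [19] in Appendix A.

**Lemma 2.** *Given a Turing machine and a rational $\varepsilon>0$, one can compute a projection game, with $|S|$ and $|U|$ powers of two, with the following properties. If the machine halts, the game is solvable. Otherwise, $\mathrm{val}_d\le\varepsilon$ for all $d$.*

Now suppose that the first player's question and answer are simply recorded in a state $\sum_{s,u}|s,u\rangle\langle s,u|\otimes\rho_{s,u}$ on $SUC$. Put $\rho_s:=\sum_u\rho_{s,u}$. Drawing $t$ from $\pi(t|s)$ and setting $v=f_{st}(u)$ produces a state on $TVC$ with blocks
$$
\sigma_{t,v}:=\sum_s\pi(t|s)\sum_{u:\,f_{st}(u)=v}\rho_{s,u}.\tag{10}
$$
Such a record need not come from a strategy, because $C$ may depend on $s$. The next lemma bounds what this dependence can achieve. It combines steering [20] with the idea behind the substate theorem [21]. Related arguments are used in parallel repetition [22].

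**Lemma 3.** *For every $\lambda\ge1$,*
$$
\sqrt{p_{\rm guess}(V|TC)}\ \le\ \sqrt{\lambda\,\mathrm{val}_{|C|}}+\Big(\sum_s\operatorname{Tr}\big(\rho_s-\tfrac\lambda k\rho_C\big)_+\Big)^{1/2}.
$$

*Proof.* Let $E,E'$ be copies of $C$. Let $|\Omega\rangle\in E\otimes C$ purify $\rho_C$, and let $|\zeta_s\rangle\in E'\otimes C$ purify $(\rho_s-\frac\lambda k\rho_C)_+$. The vector
$$
|\xi_s\rangle:=\sqrt{\lambda/k}\,|\Omega\rangle+|\zeta_s\rangle\in(E\oplus E')\otimes C
$$
has a marginal on $C$ that dominates $\rho_s$. By steering, there are operators $L_{s,u}\ge0$ on $E\oplus E'$ with
$$
\sum_uL_{s,u}\le1,\qquad \operatorname{Tr}_{E\oplus E'}L_{s,u}|\xi_s\rangle\langle\xi_s|=\rho_{s,u}.
$$
Let $\{N_v^t\}_v$ be optimal guessing measurements, and put $W_s:=\sum_{t,u}\pi(t|s)\,L_{s,u}\otimes N^t_{f_{st}(u)}$. Then $0\le W_s\le1$ and $p_{\rm guess}(V|TC)=\sum_s\langle\xi_s|W_s|\xi_s\rangle$. The triangle inequality gives
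$$
\sqrt{p_{\rm guess}(V|TC)}\le\Big(\frac\lambda k\sum_s\langle\Omega|W_s|\Omega\rangle\Big)^{1/2}+\Big(\sum_s\|\zeta_s\|^2\Big)^{1/2}.
$$
Compress the $L_{s,u}$ to $E$ and complete them to POVMs. Together with $|\Omega\rangle$ and the $N_v^t$, they form a strategy that wins with probability at least $\frac1k\sum_s\langle\Omega|W_s|\Omega\rangle$. ∎

## IV. Uncertainty Relations with Announcements

We begin with the simpler case in which the observer is told part of the outcome. Given a game from Lemma 2, let $A$ consist of two registers of qubits, $S$ and $U$. Alice performs one of two measurements.

* She measures every qubit in the Hadamard basis. She keeps the outcome $X$ on $S$ and announces the outcome $\Theta$ on $U$.
* She measures every qubit in the computational basis and processes $(s,u)$ into $(t,v)$ as in (10). She keeps $V$ and announces $T$.

The optimal von Neumann constant for this pair is
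$$
q_{\rm ann}:=\inf_{\rho_{ABC}}\big\{H(X|B\Theta)+H(V|CT)\big\}.
$$

**Theorem 4.** *Given a Turing machine and an integer $K\ge1$, one can compute a pair of measurements of this form with the following properties. If the machine halts, there is a state for which Bob predicts $X$ and Charlie predicts $V$ with certainty, so that $q_{\rm ann}=0$. Otherwise, $q_{\rm ann}\ge K$.*

*Proof.* Choose an integer $\lambda$ with $\log\lambda\ge4(K+1)e^K$, and apply Lemma 2 with $\varepsilon\le e^{-K}/(4\lambda)$.

Suppose the game is solvable. Let $|\Phi\rangle$ be the standard maximally entangled state on $B_2C=\mathbb C^d\otimes\mathbb C^d$, let a bar denote complex conjugation, and consider
$$
|\psi\rangle=\frac1{\sqrt k}\sum_{s,u}|s,u\rangle_A\,|s\rangle_{B_1}\,(\bar P_u^s\otimes1)|\Phi\rangle_{B_2C}.\tag{11}
$$
Given $(s,u)$, Charlie's state is proportional to $P_u^s$. By (9), he finds $v$ by measuring $R^t$.

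Given $\Theta=\theta$, and before $S$ is measured, the state is proportional to $\sum_s|s\rangle|s\rangle(O_{s,\theta}\otimes1)|\Phi\rangle$, where $O_{s,\theta}=\sum_u(-1)^{\theta\cdot u}\bar P_u^s$ is unitary. Bob undoes this unitary, controlled on $B_1$. Then $B_1$ is maximally entangled with $S$, and a Hadamard measurement reveals $X$.

Conversely, suppose some state has $H(X|B\Theta)+H(V|CT)<K$. Both terms are non-negative, so each is less than $K$. The uncertainty relation for conjugate bases [3, 4], applied to the register $S$ with memories $B\Theta$ and $C$, reads $H(X|B\Theta)+H(S|C)\ge\log k$. In terms of the relative entropy, this gives
$$
D\big(\rho_{SC}\,\big\|\,\tfrac1k1_S\otimes\rho_C\big)<K,\qquad \rho_{SC}=\sum_s|s\rangle\langle s|\otimes\rho_s .
$$
Measure the projector onto the positive part of $\rho_{SC}-\frac\lambda k1_S\otimes\rho_C$. If it has probability $p$ in $\rho_{SC}$, it has probability at most $p/\lambda$ in $\frac1k1_S\otimes\rho_C$. Data processing yields $K\ge p\log\lambda-1$, and hence
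$$
\sum_s\operatorname{Tr}\big(\rho_s-\tfrac\lambda k\rho_C\big)_+\le p\le\tfrac14e^{-K}.
$$
By (4), $p_{\rm guess}(V|TC)>e^{-K}$. Lemma 3 now gives $\mathrm{val}_{|C|}>e^{-K}/(4\lambda)\ge\varepsilon$, so the machine halts. ∎

The same measurements settle the family (6) with announcements. Take $K=2$. If the machine halts, both Rényi entropies vanish on (11). If it does not, then in every state one of the two von Neumann entropies is at least $1$. By Fano's inequality, the corresponding guess fails with probability at least $(1-\log2)/\log\max\{|S|,|V|\}$. Since $\widetilde H^\uparrow_\alpha\ge\widetilde H_\infty^\uparrow$, the Rényi sum is at least this number. It is therefore undecidable whether its infimum vanishes.

## V. Rényi Uncertainty Relations

We now remove the announcements. Fix a rational $\alpha\in(0,1)\cup(1,2)$ and put $\gamma:=2-\alpha$. Bob's entropy is $H_\alpha^\downarrow$ or $H_\alpha^\uparrow$. Charlie's entropy $\mathbb H'$ has a fixed rational order $\beta$, and is either $H_\beta^\downarrow$ with $0<\beta<1$, or $\widetilde H_\beta^\downarrow$ with $\beta>\frac12$ and $\beta\ne1$. We write $\mathbb Q_\beta$ for the corresponding trace functional. This covers (7), and it covers (5) after exchanging the two observers if necessary.

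Given a projection game, let $A=\bigoplus_aA_a$, where $a\in\{0\}\cup(S\times U)$. The dimensions $n_a$ of the blocks depend on a large integer $n$:
$$
(n_0,\,n_{s,u})=(1,n)\ \text{ if }\alpha<1,\qquad (n_0,\,n_{s,u})=(n,1)\ \text{ if }\alpha>1.
$$
In both cases
$$
\nu:=(n_{s,u}/n_0)^{1-\gamma}=n^{-|1-\alpha|}
$$
can be made arbitrarily small. Fix an orthonormal basis $\{|i\rangle\}$ adapted to the blocks, and let $\Pi_a$ project onto $A_a$.

For a state $\rho_{ABC}$, define
$$
\rho_a:=\operatorname{Tr}_{AB}\Pi_a\rho_{ABC},\qquad \rho_s:=\sum_u\rho_{s,u},\qquad \Delta:=\sum_s\|\rho_s-\rho_0\|_1 .
$$
The block $0$ serves as a reference, and the *defect* $\Delta$ measures signalling to Charlie.

For $i$ in block $a$, put $\tau_i:=\rho_a/n_a$. The *standard state* associated with the $\rho_a$ is
$$
|\psi\rangle=\sum_i|i\rangle_A|i\rangle_{B_1}\otimes(1\otimes\sqrt{\tau_i})\sum_j|j\rangle_{B_2}|j\rangle_C ,
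$$
with $B=B_1B_2$ and $\rho_B=\bigoplus_i\bar\tau_i$. We call it *ideal* if, for some solution of (9),
$$
\rho_0=\frac{1_C}{(k+1)d},\qquad\rho_{s,u}=\frac{P_u^s}{(k+1)d}.
$$

The next identity transfers Bob's entropy to Charlie's side. Its proof is the Schmidt decomposition argument behind the duality relations of [1, 23].

**Lemma 5.** *Consider a standard state and numbers $\phi_i\ge0$. For a sign vector $e\in\{\pm1\}^{|A|}$, let $|\phi_e\rangle=\sum_ie_i\phi_i|i\rangle$ and $\omega_e=\langle\phi_e|\rho_{AB}|\phi_e\rangle$. Put $\mu=\sum_i\phi_i^2\tau_i$. Then, for uniformly random $e$,*
$$
\mathbb E\,\omega_e^\alpha=\bigoplus_i\phi_i^2\ \overline{\tau_i^{1/2}\mu^{\alpha-1}\tau_i^{1/2}},\tag{12}
$$
$$
\mathbb E\,Q_\alpha(\omega_e\|\rho_B)=\sum_i\phi_i^2\,Q_\gamma(\tau_i\|\mu).\tag{13}
$$

*Proof.* The vector $|\xi_e\rangle=\langle\phi_e|\psi\rangle$ on $BC$ has marginals $\omega_e$ and $\mu$. By its Schmidt decomposition,
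$$
\omega_e^\alpha=\operatorname{Tr}_C\ \mu^{\frac{\alpha-1}2}|\xi_e\rangle\langle\xi_e|\mu^{\frac{\alpha-1}2}.
$$
The block $(i,j)$ with respect to $B_1$ depends on $e$ only through the factor $e_ie_j$. Averaging leaves the diagonal blocks, which are those in (12). Taking the trace against $\rho_B^{1-\alpha}$ gives (13). ∎

We use this to build a measurement whose entropy detects the defect.

**Lemma 6.** *There is a rational $c>0$, depending only on $\alpha$, with the following property. Given a game and rationals $\varepsilon,\kappa_0>0$, one can compute $n$, a POVM $M$ on $A$ with rational entries, and computable reals $h$ and $\kappa\in(0,\kappa_0]$ such that*
$$
H_\alpha^\downarrow(X|B)\ge h+\kappa\big(c\Delta^2/k-\varepsilon\big)\qquad\text{for every state,}\tag{14}
$$
$$
H_\alpha^\uparrow(X|B)\le h+\kappa\varepsilon\qquad\text{for every ideal state.}\tag{15}
$$

*Proof.* **A basic measurement.** For $s\in S$ and $e\in\{\pm1\}^{|A|}$, let $|\phi_{s,e}\rangle=\sum_ie_i|i\rangle$, where $i$ runs over the block $0$ and the blocks $(s,u)$, $u\in U$. The operators
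$$
\frac{|\phi_{s,e}\rangle\langle\phi_{s,e}|}{2k\,2^{|A|}}
$$
sum to $\frac12\Pi_0+\frac1{2k}(1-\Pi_0)$. Complete them to a POVM by positive multiples of the projectors $|i\rangle\langle i|$. Collect the outcomes in groups $g$: one group for each $s$, and one group of projectors for each block $a$.

Consider a standard state, and put $\mu_s:=\frac12(\rho_0+\rho_s)$. By (13), the group $g$ contributes $\ell_gF_g$ to $\sum_xQ_\alpha(\omega_x\|\rho_B)$, where $\ell_g>0$ is computable and independent of the state, and
$$
F_s=Q_\gamma(\rho_0\|\mu_s)+\nu\sum_uQ_\gamma(\rho_{s,u}\|\mu_s),\qquad F_a=\operatorname{Tr}\rho_a .
$$
Each $Q_\gamma$ here lies in $[0,2]$. For $\gamma<1$ this is Hölder's inequality. For $\gamma>1$ it follows from $\rho_0,\rho_{s,u}\le2\mu_s$, because $y\mapsto y^{1-\gamma}$ is operator decreasing.

**A combination that measures the defect.** Define $F:=\sum_gw_gF_g$ with the positive weights
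$$
w_s=1,\qquad w_0=2k-\tfrac{k(1+\gamma)}2,\qquad w_{s,u}=2k-\tfrac{1-\gamma}2 .
$$
Using $\sum_a\operatorname{Tr}\rho_a=1$ and $\gamma-1=1-\alpha$, we find
$$
\Big|F-2k-(1-\alpha)\sum_sD_s\Big|\le2\nu k|U|,\tag{16}
$$
where
$$
D_s:=\frac{Q_\gamma(\rho_0\|\mu_s)-\gamma\operatorname{Tr}\rho_0-(1-\gamma)\operatorname{Tr}\mu_s}{\gamma-1}.
$$
Clearly $D_s=0$ if $\Delta=0$.

For a lower bound, let $f(y)=(y^\gamma-\gamma y-1+\gamma)/(\gamma-1)$. The ratio $f(y)/(\sqrt y-1)^2$ extends to a positive continuous function on $[0,\infty)$, and its limit at infinity is positive or infinite. It is therefore at least $16c$ for some rational $c>0$. Expanding in the eigenbases of $\rho_0$ and $\mu_s$ gives
$$
D_s\ge16c\,\|\sqrt{\rho_0}-\sqrt{\mu_s}\|_2^2\ge4c\,\|\rho_0-\mu_s\|_1^2=c\,\|\rho_0-\rho_s\|_1^2 .
$$
The second step uses $\|\rho_0-\mu_s\|_1\le\|\sqrt{\rho_0}-\sqrt{\mu_s}\|_2\|\sqrt{\rho_0}+\sqrt{\mu_s}\|_2$. Hence $\sum_sD_s\ge c\Delta^2/k$.

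**Realizing the weights.** Split each outcome of group $g$ into
$$
m_g=\big\lceil m\,(w_g/\ell_g)^{1/(1-\alpha)}\big\rceil
$$
equally likely outcomes, where $m$ is a large integer. This multiplies the contribution of the group by $m_g^{1-\alpha}$. The total becomes $m^{1-\alpha}F'$, where $F'\to F$ uniformly over standard states as $m\to\infty$.

The POVM $M$ performs this refined measurement with a small rational probability $p$, and returns a separate blank symbol otherwise. On standard states,
$$
H_\alpha^\downarrow(X|B)=h_0+\frac{\log(1+\kappa F')}{1-\alpha},\qquad
h_0=\frac{\alpha\log(1-p)}{1-\alpha},\qquad\kappa=m^{1-\alpha}\Big(\frac p{1-p}\Big)^\alpha .
$$
Put $h:=h_0+2k\kappa/(1-\alpha)$. Choose first $n$ large, then $m$ large, and then $p$ small. By (16) and the boundedness of $F'$, we can arrange that $\kappa\le\kappa_0$ and
$$
\Big|H_\alpha^\downarrow(X|B)-h-\kappa\sum_sD_s\Big|\le\tfrac12\kappa\varepsilon\tag{17}
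$$
for all standard states. All error bounds are explicit and independent of $|C|$, so these choices are effective. This proves (14) for standard states.

**Arbitrary states.** The signed permutations of the basis that preserve each block only permute the elements of $M$. Apply a uniformly random one to $A$ and give its label to Bob. This changes neither $H_\alpha^\downarrow(X|B)$ nor the $\rho_a$, and the marginal on $AC$ becomes $\sum_i|i\rangle\langle i|\otimes\tau_i$. The standard state purifies this marginal, so the new state arises from it by a channel on Bob's system. Data processing now gives (14) in general.

**Ideal states.** Here $\rho_0+\rho_s$ is a multiple of the identity, and each $\tau_i$ is a multiple of a projector. For $i$ in block $a$ we obtain
$$
\tau_i^{1/2}(\rho_0+\rho_s)^{\alpha-1}\tau_i^{1/2}=(2n_a)^{\alpha-1}\tau_i^\alpha .
$$
Thus (12) shows that
$$
\sum_x\omega_x^\alpha=(1-p)^\alpha\bigoplus_i(1+\kappa y_i)\,\bar\tau_i^\alpha ,
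$$
with computable numbers $y_i\ge0$ that depend neither on $p$ nor on the solution of (9) or its dimension. By (3) and the definition of $H_\alpha^\downarrow$,
$$
H_\alpha^\uparrow(X|B)-H_\alpha^\downarrow(X|B)=\frac{\alpha\log\sum_i(1+\kappa y_i)^{1/\alpha}\operatorname{Tr}\tau_i-\log\sum_i(1+\kappa y_i)\operatorname{Tr}\tau_i}{1-\alpha}.
$$
The terms linear in $\kappa$ cancel. The difference is therefore $O(\kappa^2)$, with a constant determined by $\alpha$ and $\max_iy_i$. After decreasing $p$, it is at most $\frac12\kappa\varepsilon$. Since $D_s=0$, (17) gives (15). ∎

Charlie's measurement is simpler. Alice measures the block label. She returns $0$ for the block $0$, and otherwise processes $(s,u)$ into $(t,v)$. Charlie's operators $\sigma_z$ are then $\sigma_0=\rho_0$ and the $\sigma_{t,v}$ of (10). Define
$$
G:=\frac1{1-\beta}\sum_z\mathbb Q_\beta(\sigma_z\|\rho_C),\qquad
G_*:=\frac{p_0^\beta+\sum_tp_t^\beta}{1-\beta},
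$$
where $p_0=\frac1{k+1}$ and $p_t=\frac{k\,\pi(t)}{k+1}$. By Lemma 1, both $|G|$ and $|G_*|$ are at most
$$
b:=\frac{1+|T||V|}{|1-\beta|}.
$$
In an ideal state, $\rho_C=1_C/d$ and $\sigma_{t,v}=p_tR_v^t/d$, so that $G=G_*$.

**Lemma 7.** *From the game one can compute rationals $\delta,\Delta_0>0$, independent of $n$, such that $G\ge G_*+\delta$ whenever $\mathrm{val}_{|C|}\le\frac12$ and $\Delta\le\Delta_0$.*

*Proof.* For $\beta<1$ it suffices to treat $Q_\beta$, since $Q_\beta\le\widetilde Q_\beta$.

Suppose first that $\Delta=0$. Then $\rho_0=\rho_s=\rho_C/(k+1)$, and for each $t$ the operators $\sigma_{t,v}/p_t$ define a state on $VC$ with marginal $\rho_C$. Let $g_t$ be its guessing probability, and put $r_t:=\sum_v\mathbb Q_\beta(\sigma_{t,v}/p_t\|\rho_C)$. Then
$$
G-G_*=\sum_tp_t^\beta\,\frac{r_t-1}{1-\beta}.\tag{18}
$$
By (4) and monotonicity in the order,
$$
r_t\ge g_t^{\beta-1}\quad(\beta<1),\qquad r_t\le g_t^{\beta-1}\quad(1<\beta\le2).
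$$
For $\beta>2$, Lemma 1 and the case $\beta=2$ give $r_t\le g_t$. Every term in (18) is thus non-negative.

Apply Lemma 3 with $\lambda=1$ to the operators $\frac{k+1}k\rho_{s,u}$. It gives $\sum_t\pi(t)g_t\le\frac12$, so $g_t\le\frac12$ for some $t$. Consequently $G\ge G_*+2\delta$, for a rational $\delta>0$ computable from $\beta$ and $\min_tp_t$.

Now let $\Delta\le1$. Regard the $\rho_a$ as a classical-quantum state on $LUC$, where $L\in\{0\}\cup S$ and $U$ has a fixed value when $L=0$. Its marginal on $LC$ is within $2\Delta$ of $\frac1{k+1}1_L\otimes\rho_C$ in trace norm. By Uhlmann's theorem and the Fuchs–van de Graaf inequalities, the latter state has an extension within $\sqrt{8\Delta}$ of the state on $LUC$. Dephase $L$ and $U$ in this extension, and reset $U$ when $L=0$. We obtain operators $\rho_a'$ with defect zero, the same sum $\rho_C$, and
$$
\sum_a\|\rho_a-\rho_a'\|_1\le\sqrt{8\Delta}.
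$$
By Lemma 1, the two values of $G$ differ by at most $\delta$ once $\Delta$ is below a computable $\Delta_0$. ∎

Combining the two measurements gives the main result.

**Theorem 8.** *Fix a rational $\alpha\in(0,1)\cup(1,2)$, and let $q(M,N)$ be the infimum of the sum (5) or of the sum (7). Given a Turing machine, one can compute POVMs $M,N$ with rational entries and rationals $q_-<q_+$ such that*
$$
q(M,N)\le q_-\ \text{ if the machine halts},\qquad q(M,N)\ge q_+\ \text{ otherwise}.
$$
*In particular, no algorithm approximates $q(M,N)$ to a prescribed accuracy, and it is undecidable whether (1) holds for given rational $M$, $N$ and $q$.*

*Proof.* Take the game of Lemma 2 with soundness $\frac12$, and let $\delta,\Delta_0$ be as in Lemma 7. Put
$$
\eta:=\frac{c\Delta_0^2}{k(2b+\delta)},\qquad\varepsilon:=\frac{\eta\delta}5 .
$$
Every state with $\mathrm{val}_{|C|}\le\frac12$ satisfies
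$$
c\Delta^2/k+\eta(G-G_*)\ge5\varepsilon.\tag{19}
$$
Indeed, for $\Delta\le\Delta_0$ this follows from Lemma 7, and for $\Delta>\Delta_0$ it follows from $G-G_*\ge-2b$.

Let $M$ be given by Lemma 6. Let $N$ perform Charlie's measurement with a rational probability $p'$ and return a separate blank symbol otherwise. With $\kappa'=(p'/(1-p'))^\beta$ and $h'=\frac\beta{1-\beta}\log(1-p')$, we have
$$
\mathbb H'(Z|C)=h'+\frac{\log\big(1+\kappa'(1-\beta)G\big)}{1-\beta}=h'+\kappa'G+O(\kappa'^2).
$$
The implied constant depends only on $\beta$ and $b$. Choose $\kappa_0$ in Lemma 6 small enough, and then $p'$ so that $\kappa'$ is close enough to $\kappa\eta$. We obtain
$$
|\mathbb H'(Z|C)-h'-\kappa\eta G|\le\kappa\varepsilon\qquad\text{for all states.}\tag{20}
$$

Put $q_0:=h+h'+\kappa\eta G_*$. Since $H_\alpha^\downarrow\le H_\alpha^\uparrow$, both (14) and (15) apply to either choice of Bob's entropy. If the machine halts, an ideal state exists, and (15) and (20) give
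$$
q(M,N)\le q_0+2\kappa\varepsilon .
$$
On the other hand, (14), (19) and (20) show that the sum of the entropies is at least $q_0+3\kappa\varepsilon$ whenever $\mathrm{val}_{|C|}\le\frac12$. If the machine does not halt, this covers all states. The two thresholds are distinct computable reals, so we can compute rationals $q_-<q_+$ between them. ∎

The order $\alpha$ may be arbitrarily close to $1$, but the proof does not reach $\alpha=1$. There $\nu=1$, and splitting an outcome no longer rescales its contribution.

## VI. Some Consequences

The first consequence concerns the size of the memories and the possibility of certifying valid relations.

**Corollary 9.** *Consider the setting of Theorem 4 or of Theorem 8.*

1. *No computable function of the measurements and of a rational $\epsilon>0$ bounds the memory dimensions needed to come within $\epsilon$ of the optimal constant.*
2. *The set of valid uncertainty relations with rational data is not recursively enumerable. Hence every sound, recursively axiomatized theory leaves some valid relation unproved.*

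*Proof.* The proof of Theorem 8 shows that a state with entropy sum below $q_+$ forces $\mathrm{val}_{|C|}>\frac12$. Suppose that $d$ were a computable bound for an accuracy $\epsilon<q_+-q_-$. Then the machine would halt if and only if $\mathrm{val}_d>\frac12$. For fixed $d$, this is a statement in the first-order theory of the reals, and hence decidable. This contradiction proves the first claim.

For the second claim, the relation with constant $q_+$ is valid exactly when the machine does not halt. The same arguments apply to Theorem 4, with $K$ in place of $q_+$ and the soundness $\varepsilon$ chosen there in place of $\frac12$. ∎

The second consequence is that an uncertainty relation can depend on how the separation between the observers is modelled. In the commuting-operator model, Bob and Charlie act by commuting algebras on a common, possibly infinite-dimensional, Hilbert space.

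**Corollary 10.** *For every $K$ there are measurements with announcements, as in Section IV, such that $q_{\rm ann}\ge K$, although commuting-operator memories allow both observers to predict their outcomes with certainty.*

*Proof.* The games with commuting-operator value below one are recursively enumerable, and this value is attained by projective measurements [24, 25]. Solvable games have value one. Since the halting problem is undecidable, the game in Theorem 4 must also have commuting-operator value one for some machine that does not halt. For this machine, $q_{\rm ann}\ge K$.

Let $(|\Omega\rangle,P,R)$ be a perfect commuting strategy, and replace $(\bar P_u^s\otimes1)|\Phi\rangle$ in (11) by $P_u^s|\Omega\rangle$. Charlie's prediction is correct because the strategy is perfect. Bob's procedure uses only $B_1$ and the $P_u^s$, and works as before. ∎

Some restriction on the entropies in Theorem 8 is necessary. Consider the endpoint $(\alpha,\beta)=(\frac12,\infty)$ of (6). Let Charlie perform his optimal guessing measurement and give a copy of the result $w$ to Bob. This does not increase the entropy sum. Both $\exp\widetilde H_{1/2}^\uparrow$ and $p_{\rm guess}$ are then averages over $w$, so conditioning on a suitable single value of $w$ does not increase their ratio. Hence $C$ can be taken trivial and $B$ a purification of $A$, and (2) is a finite-dimensional problem. Whether the optimal constant without announcements is computable for the other members of (6), in particular for the von Neumann entropy, is not settled here.

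## Appendix A: Projection Games

We derive Lemma 2 from two known theorems.

The first is $\mathrm{MIP}^*=\mathrm{RE}$ [14], in its synchronous form. From a Turing machine one can compute a two-player game, with a common question set and a common answer set, that has the following properties. Call $r=(x,y,a,b)$ *rejected* if the questions $(x,y)$ have positive probability and the answers $(a,b)$ lose. If the machine halts, there are projective measurements $\{P_a^x\}_a$ on some $\mathbb C^d$ with $P_a^xP_b^y=0$ for every rejected tuple. Otherwise, the entangled value is at most $\frac12$.

The second is the parallel repetition theorem of Dinur, Steurer and Vidick [19]. There are universal constants $c_1,c_2>0$ such that, if a projection game has entangled value at most $1-\delta$, its $m$-fold repetition has entangled value at most $(1-c_1\delta^{c_2})^{m/2}$.

*Proof of Lemma 2.* Let $J$ be the number of rejected tuples. We may assume $J\ge1$, since otherwise the machine is known to halt.

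In the new game, the first player receives either an original question, to be answered as before, or a rejected tuple $r$, with answer in $\{1,2,3\}$. The second player receives either an original question or a label $(r,j)$, $j\in\{1,2\}$, with a binary answer. For every original question $x$ and every rejected $r=(x,y,a,b)$, we allow the following pairs, where $[\,\cdot\,]$ denotes the truth value:

| $s$ | $t$ | $f_{st}(u)$ |
|---|---|---|
| $x$ | $x$ | $u$ |
| $x$ | $(r,1)$ | $[u=a]$ |
| $y$ | $(r,2)$ | $[u=b]$ |
| $r$ | $(r,j)$ | $[u=j]$ |

Duplicate questions and answers of the first player so that $|S|$ and $|U|$ are powers of two. Choose $s$ uniformly, and then $t$ uniformly among its allowed partners.

If the machine halts, use $\{P_a^x,\,P_b^y,\,1-P_a^x-P_b^y\}$ for the question $r$. Put $R^x=P^x$, $R_1^{(r,1)}=P_a^x$ and $R_1^{(r,2)}=P_b^y$, and assign the zero projector to duplicated answers. Then (9) holds.

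Suppose the machine does not halt, and consider a strategy that loses with probability at most $\eta$ on each allowed pair. We may take its state $\Omega$ to be pure, its measurements $P,R$ to be projective, and its answers to lie in the sets described above. For each allowed pair and each $v$,
$$
\Big\|\sum_{u:\,f_{st}(u)=v}P_u^s\,\Omega-R_v^t\,\Omega\Big\|\le\sqrt\eta .
$$
Chaining these estimates gives, for every rejected tuple,
$$
\|P_a^x\Omega-P_1^r\Omega\|\le2\sqrt\eta,\qquad\|R_b^y\Omega-P_2^r\Omega\|\le3\sqrt\eta .
$$
The vectors $P_1^r\Omega$ and $P_2^r\Omega$ are orthogonal, so $\langle\Omega|P_a^x\otimes R_b^y|\Omega\rangle\le5\sqrt\eta$. The measurements $P^x$ and $R^y$ thus lose the original game with probability at most $5J\sqrt\eta$, which forces $\eta\ge(10J)^{-2}$.

The new game therefore has value at most $1-\pi_{\min}(10J)^{-2}$, where $\pi_{\min}$ is the least probability of an allowed pair. A computable number of parallel repetitions reduces the value to at most $\varepsilon$. Repetition preserves solvability, the uniform marginal on $S$, and the property that $|S|$ and $|U|$ are powers of two. ∎
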